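\documentclass[a4paper,10pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PD}{\mathbb{P}(\mathcal{D})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\ta}{\theta}
\newcommand{\vp}{\varphi}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\divv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Optimal source regularity for shape derivatives on arbitrary open sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
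\subjclass[2020]{49Q12, 49Q10, 35J25, 31B15}

\begin{document}
\begin{abstract}
We ask which right-hand sides make the Dirichlet energy of Poisson's equation shape differentiable at every open set. We give a complete answer, endpoints included, in the scale of Bessel potential spaces $H^{\sigma,p}(\R^d)$, $d\ge2$, $1<p<\infty$. The condition is $\sigma\ge\max\{-\frac12,\frac2p-1,\frac dp-\frac{d+1}2\}$, with $\sigma\neq\frac2p-1$ if $p>2$. This range contains distributions of negative order, although it contains no space $L^p$ with $p<2$. For an individual nonnegative source, we prove that the difference quotients of the energy are bounded at every open set if and only if the gradient of the potential of the source has, locally, a superharmonic majorant which is integrable against the source. We compare these conditions with those required by the implicit function theorem and by weak material derivatives.
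\end{abstract}
\maketitle
\noindent\textbf{Keywords.} shape optimization; distributed shape derivatives; Dirichlet energy; capacity; superharmonic majorants

\section{Introduction}\label{sec:intro}
A distributed shape derivative is a volume integral, and it can make sense on an open set with no regularity at all. Such expressions are obtained by transporting the state equation to a fixed set. One then differentiates either the transported state \cite{SZ,HP} or a Lagrangian \cite{DZ,St,LS}. The source term is transported too, so it has to be differentiated along the flow. The freedom in the geometry is thus paid for by regularity of the data. In this paper we determine how much regularity is needed for the model problem
\begin{equation}\label{eq:model}
J_f(\Om)=\int_\Om|\nabla u|^2,\qquad -\Delta u=f\ \text{ in }\Om,\qquad u\in H^1_0(\Om).
\end{equation}

The functional $J_f$ is defined for every $f\in H^{-1}$. For $f\in L^2$ it is known to be shape differentiable at every bounded open set; see \cite[Chapter 5]{HP} and \cite[Section 3.5]{LP}. Ito, Kunisch and Peichl \cite[Section 3.5]{IKP} went below $L^2$ on sets of class $\C^{2,1}$ in $\R^3$, where they treated $f\in W^{1,q}$ with $1<q<6/5$. Laurain, Lopes and Nakasato \cite[Section 5.2]{LLN} used this example to compare their Lagrangian framework, based on the implicit function theorem, with the averaged adjoint method of Sturm \cite{St}. In doing so they considered the same data on an arbitrary open set, and they proposed weak material derivatives as a way to extend their framework. Their discussion leads to a question which, to our knowledge, has not been asked: \emph{for which $f$ is $J_f$ shape differentiable at every open set?}

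Our first result answers this question in the scale $H^{\sigma,p}$. There are exactly three obstructions. The first is concentration of the source at a boundary point, and it gives $\sigma\ge d/p-(d+1)/2$. The second comes from sets with many small components, and it gives $\sigma\ge-1/2$. The third comes from boundaries which barely have positive capacity, and it gives $\sigma\ge2/p-1$, with strict inequality for $p>2$. In particular the classical hypothesis $f\in L^2$ is optimal among the spaces $L^p$ and among the spaces $H^\sigma$. Nevertheless it can be replaced by $f\in H^{-1/2,p}$ with $p>4$, or by $f\in W^{1,q}$ with $q>1$ and $q\ge 2d/(d+3)$.

The positive part rests on estimates for the Green operator in Sobolev spaces of order up to $3/2$. Sobolev estimates for Poisson's equation beyond the energy space are well known on Lipschitz domains \cite{JK}; see \cite{BMP} for recent work on Ahlfors regular boundaries. Ours have constants which do not depend on the open set. For $p\le2$ we derive them from Wolff's inequality \cite{HW}. For $p>2$ we show that the interaction of two frequencies through the Green operator is controlled by the loss of heat content between the two corresponding times. These losses are summable, and this gives the endpoint $\sigma=-1/2$.

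Our second result concerns a single source instead of a space of sources. For $f\ge0$ we find a necessary and sufficient condition for the difference quotients of $J_f$ to be bounded at every open set. It also shows that a bound at each open set is automatically uniform over all open sets. The proof combines the averaged adjoint identity with the classical duality between balayage and the obstacle problem. The worst shapes are built from complements of coincidence sets, which we assemble by a gliding hump argument.

Section \ref{sec:main} contains the setting and the two theorems, which are proved in Sections \ref{sec:sobolev} and \ref{sec:positive}. In Section \ref{sec:comparison} we discuss material derivatives and return to the example of \cite{IKP,LLN}. The heat content estimate is proved in the Appendix.

\section{Shape differentiability at every open set}\label{sec:main}
\subsection{Notations and basic facts}
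Throughout, $d\ge2$, $\D\subset\R^d$ is a nonempty bounded open set, and $\PD$ is the family of open sets whose closure lies in $\D$. For a ball $B$, the concentric ball dilated by $\lambda$ is $\lambda B$. For $1<p<\infty$ and $\sigma\in\R$ we write $H^{\sigma,p}=(1-\Delta)^{-\sigma/2}L^p(\R^d)$ and $H^\sigma=H^{\sigma,2}$. The dual of $H^{\sigma,p}$ is $H^{-\sigma,p'}$, where $p'=p/(p-1)$. We refer to \cite{Tr} for embeddings and interpolation. In particular, $H^{\sigma,p}$ embeds in $H^{-1}_\loc$ if
\begin{equation}\label{eq:standing}
\sigma\ge-1+d\max\{0,\tfrac1p-\tfrac12\}.
\end{equation}

For a bounded open set $\Om$ and $f\in H^{-1}_\loc$, let $G_\Om f$ be the solution $u$ of \eqref{eq:model}, \emph{extended by zero to $\R^d$}. Multiplying $f$ by a fixed cutoff function, we may always suppose that $f\in H^{-1}$ has compact support. The operator $G_\Om$ is symmetric, and
\begin{equation}\label{eq:var}
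J_f(\Om)=\langle f,G_\Om f\rangle=\sup\Big\{2\langle f,v\rangle-\int|\nabla v|^2:\ v\in\C_c^\infty(\Om)\Big\}.
\end{equation}
Hence $J_f$ is nondecreasing for inclusion. Since $d\ge2$, the space $\C_c^\infty(\Om\setminus\{x_0\})$ is dense in $H^1_0(\Om)$ for every point $x_0$.

A nonnegative $g\in H^{-1}$ is a measure, and $\langle g,v\rangle=\int v\,dg$ for quasi-continuous $v\in H^1$. Superharmonic functions are taken lower semicontinuous and locally integrable; those in $H^1_\loc$ are quasi-continuous. We also write $G_\Om\rho$ for the Green potential of a nonnegative measure $\rho$. See \cite{AH,AG,HP} for these notions. The following fact is classical.

\begin{lemma}\label{lem:balayage}
If $g\in H^{-1}_\loc$ is nonnegative and $u=G_\Om g$, then $u\ge0$, and $g+\Delta u$ is a nonnegative measure on $\R^d$ which vanishes in $\Om$.
\end{lemma}
\begin{proof}
The maximum principle gives $u\ge0$. For $0\le\vp\in\C_c^\infty(\R^d)$, testing with $\min\{\vp,nu\}\in H^1_0(\Om)$ yields $\int_{\{\vp<nu\}}\nabla u\cdot\nabla\vp\le\langle g,\vp\rangle$. Let $n\to\infty$ and use $\nabla u=0$ a.e.\ on $\{u=0\}$.
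\end{proof}

\subsection{Tools from shape calculus}
Let $T_s$ be the flow on $\R^d$ of a field $\ta\in\C_c^\infty(\D,\R^d)$. For $\Om\in\PD$ we set
\[
\Om_s=T_s(\Om),\qquad \xi(s)=\det DT_s,\qquad \M(s)=\xi(s)DT_s^{-1}DT_s^{-\mathsf T}.
\]
The matrix $\M(s)$ is smooth in $(s,x)$, with $\M(0)=I_d$ and $\M'(0)=(\divv\ta)I_d-D\ta-D\ta^{\mathsf T}$. If $\ta$ equals a constant vector $e$ near $\overline\Om$, then $\Om_s=\Om+se$ for small $s$.

\begin{definition}
The functional $J_f$ is \emph{shape differentiable} at $\Om$ if the limit $dJ_f(\Om)(\ta)=\lim_{s\searrow0}(J_f(\Om_s)-J_f(\Om))/s$ exists for all $\ta\in\C_c^\infty(\D,\R^d)$ and is linear and continuous in $\ta$.
\end{definition}

The transported source $f_s=\xi(s)f\circ T_s$ is defined for distributions by $\langle f_s,\psi\rangle=\langle f,\psi\circ T_s^{-1}\rangle$. We write $u=G_\Om f$, $u_s=G_{\Om_s}f$ and $u^s=u_s\circ T_s\in H^1_0(\Om)$. A change of variables gives $\A(s,u^s)=0$, where
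\begin{equation}\label{eq:A}
\langle\A(s,\vp),\psi\rangle=\int_\Om\M(s)\nabla\vp\cdot\nabla\psi-\langle f_s,\psi\rangle,\qquad\vp,\psi\in H^1_0(\Om).
\end{equation}
A limit of $(u^s-u)/s$ as $s\searrow0$ is called a \emph{material derivative}.

\begin{lemma}\label{lem:transport}
If $f\in H^{\sigma,p}$, then $s\mapsto f_s$ is continuous in $H^{\sigma,p}$ and of class $\C^1$ in $H^{\sigma-1,p}$, with derivative $\divv(f\ta)$ at $s=0$.
\end{lemma}
\begin{proof}
The operators $f\mapsto f_s$ and $f\mapsto f\circ T_s$ are bounded on every $H^{t,p}$, locally uniformly in $s$. This follows from the chain rule for integers $t\ge0$, and then from duality and interpolation. By density of $\C_c^\infty$, they are strongly continuous in $s$. The identity $f_s-f=\int_0^s(\divv(f\ta))_\tau\,d\tau$ holds for $f\in\C_c^\infty$, hence in $H^{\sigma-1,p}$ for all $f\in H^{\sigma,p}$.
\end{proof}

Formula \eqref{eq:identity} below is a form of the averaged adjoint identity of \cite{St} for problem \eqref{eq:model}.

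\begin{lemma}\label{lem:identity}
For $f\in H^{-1}$ we have $u^s\to u$ in $H^1$ as $s\to0$, and
\begin{align}
u^s-u&=G_\Om(f_s-f)+G_\Om\divv\big((\M(s)-I_d)\nabla u^s\big),\label{eq:state}\\
J_f(\Om_s)-J_f(\Om)&=\langle f_s-f,u^s+u\rangle-\int_\Om(\M(s)-I_d)\nabla u^s\cdot\nabla u.\label{eq:identity}
\end{align}
\end{lemma}
\begin{proof}
Equation \eqref{eq:state} restates $\A(s,u^s)=0$. Since $u^s$ is bounded in $H^1$, it gives the convergence by Lemma \ref{lem:transport}. The integral in \eqref{eq:identity} equals $\langle f_s,u\rangle-\langle f,u^s\rangle$, and $J_f(\Om_s)=\langle f_s,u^s\rangle$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm1}
Let $1<p<\infty$ and let $\sigma$ satisfy \eqref{eq:standing}. The following are equivalent.
\begin{itemize}
\item[(i)] For every $f\in H^{\sigma,p}$, the functional $J_f$ is shape differentiable at every $\Om\in\PD$.
\item[(ii)] There is a constant $C$ such that
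\begin{equation}\label{eq:green}
\|G_\Om f\|_{H^{1-\sigma,p'}}\le C\|f\|_{H^{\sigma,p}}\quad\text{ for all }f\in H^{\sigma,p}\text{ and all }\Om\in\PD.
\end{equation}
\item[(iii)] The exponents satisfy
\[
\sigma\ge\max\Big\{-\frac12,\ \frac2p-1,\ \frac dp-\frac{d+1}2\Big\},\qquad\text{and}\quad\sigma\ne\frac2p-1\ \text{ if }p>2.
\]
\end{itemize}
If they hold, then $(u^s-u)/s$ converges in the norm of $H^1+H^{-\sigma,p'}$, and
\begin{equation}\label{eq:dJ}
dJ_f(\Om)(\ta)=2\langle\divv(f\ta),u\rangle_{H^{\sigma-1,p},H^{1-\sigma,p'}}+\int_\Om\big(2\nabla u\otimes\nabla u-|\nabla u|^2I_d\big):D\ta.
\end{equation}
If they fail, then there are $f\in H^{\sigma,p}$, $\Om\in\PD$ and $e\in\R^d$ such that $(J_f(\Om+se)-J_f(\Om))/s$ is unbounded as $s\searrow0$.
\end{theorem}

Taking $\sigma=0$, $p=2$, $\sigma=1$ and $\sigma=-1/2$ in turn gives the following cases.

\begin{corollary}\label{cor}
Among the spaces satisfying \eqref{eq:standing}, property {\rm(i)} holds
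\begin{itemize}
\item for $L^p$ if and only if $p\ge2$, and for $H^\sigma$ if and only if $\sigma\ge0$;
\item for $W^{1,q}$, $1<q<\infty$, if and only if $q\ge2d/(d+3)$;
\item for $H^{-1/2,p}$ if and only if $p>4$.
\end{itemize}
\end{corollary}

\begin{theorem}\label{thm2}
Let $f\in H^{-1}_\loc$ be nonnegative and let $U=G_\D f$. The following are equivalent.
\begin{itemize}
\item[(a)] For all $\Om\in\PD$ and $\ta\in\C_c^\infty(\D,\R^d)$, we have $J_f(\Om_s)-J_f(\Om)=O(s)$ as $s\searrow0$.
\item[(b)] For every $\ta\in\C_c^\infty(\D,\R^d)$ there is $C$ such that $|J_f(\Om_s)-J_f(\Om)|\le Cs$ for all $\Om\in\PD$ and $s\ge0$.
\item[(c)] Every $x_0\in\D$ is the center of a ball $B\in\PD$ on which there is a superharmonic function $R$ with
\begin{equation}\label{eq:majorant}
|\nabla U|\le R\ \text{ a.e.\ in }B\qquad\text{and}\qquad\int_BR\,df<\infty.
\end{equation}
\end{itemize}
\end{theorem}

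\begin{remark}
In (c) one may replace $U$ by any local solution of $-\Delta U=f$, since constants can be added to $R$. By Theorem \ref{thm2}, condition (c) is necessary for $J_f$ to be shape differentiable at every open set. It characterizes the Lipschitz bound and does not imply differentiability; see Example \ref{ex:sphere}.
\end{remark}

\section{Sources in Sobolev spaces}\label{sec:sobolev}
In this section we prove Theorem \ref{thm1}. Section \ref{sec:formula} shows that (ii) implies (i), Sections \ref{sec:small} and \ref{sec:large} show that (iii) implies (ii), and Section \ref{sec:necessity} closes the circle. By density, it suffices to prove \eqref{eq:green} for $f\in\C_c^\infty(\R^d)$. Moreover, the Sobolev embeddings $H^{\sigma,p}\subset H^{\sigma_0,p_0}$ and $H^{1-\sigma_0,p_0'}\subset H^{1-\sigma,p'}$ show that
\begin{equation}\label{eq:monotone}
\text{\eqref{eq:green} for $(\sigma_0,p_0)$ implies \eqref{eq:green} for $(\sigma,p)$ if }\ p\le p_0\ \text{ and }\ \sigma-\tfrac dp\ge\sigma_0-\tfrac d{p_0}.
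\end{equation}

\subsection{The distributed shape derivative}\label{sec:formula}
Assume (ii) and let $f\in H^{\sigma,p}$ have compact support. Then $u_s$, and hence $u^s$, is bounded in $H^{1-\sigma,p'}$ for $0\le s\le1$. Since $u^s\to u$ in $H^1$, we get $u^s\rightharpoonup u$ in $H^{1-\sigma,p'}$. By Lemma \ref{lem:transport}, $(f_s-f)/s\to\divv(f\ta)$ strongly in $H^{\sigma-1,p}$. Mollifying $u^s+u$ shows that the pairing in \eqref{eq:identity} may be read as the duality between these two spaces. Dividing \eqref{eq:identity} by $s$ and passing to the limit gives \eqref{eq:dJ}, which is linear and continuous in $\ta$. This proves (i).

By symmetry of $G_\Om$ and \eqref{eq:green}, we have $\|G_\Om g\|_{H^{-\sigma,p'}}\le C\|g\|_{H^{\sigma-1,p}}$ for $g\in H^{-1}\cap H^{\sigma-1,p}$. After division by $s$, the first term on the right of \eqref{eq:state} therefore converges in $H^{-\sigma,p'}$, and the second converges in $H^1$. This proves the assertion on $(u^s-u)/s$.

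\begin{remark}
This argument uses \eqref{eq:green} only for the sets $\Om_s$ with $s$ small. If $\Om$ is of class $\C^2$, the $W^{2,p}$ estimate provides it for $\sigma=0$ and $p\ge2d/(d+1)$. Thus the threshold $p=2$ in Corollary \ref{cor} is caused by irregular sets.
\end{remark}

\subsection{The Green operator for $p\le2$}\label{sec:small}
We use Wolff's inequality \cite{HW}, \cite[Theorem 4.5.2]{AH}: if $0<\alpha p\le d$ and $\nu$ is a nonnegative measure, then
\begin{equation}\label{eq:wolff}
\|\nu\|_{H^{-\alpha,p'}}^{p'}\le C\int\!\!\int_0^1\big(t^{\alpha p-d}\nu(B(x,t))\big)^{p'-1}\,\frac{dt}t\,d\nu(x).
\end{equation}
Assume (iii) with $p\le2$. By \eqref{eq:monotone} with $p_0=\max\{p,\frac{2(d-2)}{d-1}\}$ and $\sigma_0=2/p_0-1$, we may suppose that
\[
\sigma=\tfrac2p-1,\qquad 1<p\le2,\qquad(d-1)p\ge2(d-2).
\]
Set $m=p'\ge2$, $1/r=1/p-\sigma/d$ and $\ell=(m-1)r'$. Then $H^{\sigma,p}\subset L^r$ and $p\le r\le2$, so that $m\le\ell<\infty$. The inequality $(d-1)p\ge2(d-2)$ is equivalent to $p/r'\ge1-2/d$, that is, to
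\begin{equation}\label{eq:ell}
1/\ell\ge1/r-2/d.
\end{equation}
Since $1-\sigma=2-2/p$, it is enough to prove
\begin{equation}\label{eq:goal}
\|(1-\Delta)u\|_{H^{-2/p,m}}\le C\|f\|_{L^r},\qquad u=G_\Om f,
\end{equation}
for bounded $f$ vanishing outside $\D$. By linearity we may take $f\ge0$, $f\not\equiv0$.

Fix a ball $B$ which contains $\overline B(x,2)$ for all $x\in\overline\D$, and let $V=G_Bf$. The $W^{2,r}$ estimate in $B$ and \eqref{eq:ell} give $\|V\|_{L^\ell}\le C\|f\|_{L^r}$. Let $\nu$ be any nonnegative measure on $\overline\D$ with $G_B\nu\le V$. For $x\in\overline\D$, the Green function of $B$ with pole $x$ dominates that of $B(x,2)$, which is $c_d\int_{|x-y|}^2t^{1-d}dt$. Hence
\[
\int_0^2t^{2-d}\nu(B(x,t))\,\frac{dt}t\le CV(x).
\]
Restricting the integral to $(t,2t)$, we also get $t^{2-d}\nu(B(x,t))\le CV(x)$ for $t\le1$. As $m-1\ge1$, inequality \eqref{eq:wolff} with $\alpha=2/p$ yields
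\[
\|\nu\|^m_{H^{-2/p,m}}\le C\int V^{m-1}d\nu.
\]
By convexity, $-\Delta V^{m-1}\le(m-1)V^{m-2}f$ in $B$. So $V^{m-1}\le(m-1)G_B(V^{m-2}f)$ by the maximum principle. The symmetry of $G_B$ and H\"older's inequality now give
\[
\int V^{m-1}d\nu\le(m-1)\int V^{m-2}f\,G_B\nu\le(m-1)\int V^{m-1}f\le(m-1)\|V\|_{L^\ell}^{m-1}\|f\|_{L^r}.
\]
Thus $\|\nu\|_{H^{-2/p,m}}\le C\|f\|_{L^r}$. This applies to $\nu=f$. By Lemma \ref{lem:balayage} it also applies to $\nu=f+\Delta u$, whose potential is $V-u$. Subtracting, we obtain $\|\Delta u\|_{H^{-2/p,m}}\le C\|f\|_{L^r}$. Finally $0\le u\le V$ gives $\|u\|_{L^m}\le C\|f\|_{L^r}$, and \eqref{eq:goal} follows.

\subsection{The Green operator for $p>2$}\label{sec:large}
Let $\Pi_j$, $j\ge0$, be Fourier multipliers with smooth real even symbols such that $\sum_j\Pi_j^2=I$. The symbol of $\Pi_0$ is supported in $\{|\zeta|\le2\}$. For $j\ge1$ the symbols are the dyadic dilates of one function and are supported in $\{2^{j-1}\le|\zeta|\le2^{j+1}\}$. The following result is proved in the Appendix.

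\begin{proposition}\label{prop:heat}
For every bounded open set $\Om$ there are numbers $\gamma_{j,k}\ge0$, defined for $k\ge j+3$, such that
\[
\|\Pi_jG_\Om\Pi_k\|_{L^\infty\to L^1}\le C4^{-k}\gamma_{j,k}\qquad\text{and}\qquad\sum_{j\ge0}\gamma_{j,j+n}\le Cn|\Om|\quad\text{for all }n\ge3,
\]
with $C$ independent of $\Om$.
\end{proposition}

Assume (iii) with $p>2$ and put $\eta=1-2/p$. By \eqref{eq:monotone} we may suppose that $-1/2\le\sigma\le0$ and $|\sigma|<\eta$. Since $G_\Om:H^{-1}\to H^1$ is bounded uniformly in $\Om\in\PD$, we have
\begin{equation}\label{eq:L2}
\|\Pi_jG_\Om\Pi_k\|_{L^2\to L^2}\le C2^{-j-k}.
\end{equation}
Set $\gamma_{k,j}=\gamma_{j,k}$. Proposition \ref{prop:heat}, the Riesz--Thorin theorem and the symmetry of $G_\Om$ give
\begin{equation}\label{eq:Lp}
\|\Pi_jG_\Om\Pi_k\|_{L^p\to L^{p'}}\le C2^{-j-k}\,2^{-\eta|j-k|}\gamma_{j,k}^\eta\qquad\text{for }|j-k|\ge3.
\end{equation}

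By duality, \eqref{eq:green} amounts to $|\langle f,G_\Om g\rangle|\le C\|f\|_{H^{\sigma,p}}\|g\|_{H^{\sigma-1,p}}$ for $f,g\in\C_c^\infty(\R^d)$. After multiplication by a cutoff function, $f$ and $g$ are supported in a fixed ball. We expand
\[
\langle f,G_\Om g\rangle=\sum_{j,k}\langle\Pi_jf,(\Pi_jG_\Om\Pi_k)\Pi_kg\rangle
\]
and observe that
\begin{equation}\label{eq:weights}
2^{-j-k}\,2^{-j\sigma}\,2^{k(1-\sigma)}=2^{-j(1+2\sigma)}2^{|\sigma|(k-j)}\le2^{|\sigma||j-k|}.
\end{equation}
By \eqref{eq:L2} and \eqref{eq:weights}, the terms with $|j-k|\le2$ contribute at most $C\|f\|_{H^\sigma}\|g\|_{H^{\sigma-1}}$. This is bounded by $C\|f\|_{H^{\sigma,p}}\|g\|_{H^{\sigma-1,p}}$, because $p>2$ and the supports lie in a fixed ball.

For the other terms let $a_j=2^{j\sigma}\|\Pi_jf\|_{L^p}$ and $b_k=2^{k(\sigma-1)}\|\Pi_kg\|_{L^p}$. The embedding $H^{t,p}\subset B^t_{p,p}$, valid for $p\ge2$, gives $\|a\|_{\ell^p}\le C\|f\|_{H^{\sigma,p}}$ and $\|b\|_{\ell^p}\le C\|g\|_{H^{\sigma-1,p}}$. We use \eqref{eq:Lp}, \eqref{eq:weights} and H\"older's inequality with $\eta+1/p+1/p=1$. These terms then contribute at most
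\[
C\sum_{n\ge3}2^{(|\sigma|-\eta)n}\sum_{j\ge0}\gamma_{j,j+n}^\eta(a_jb_{j+n}+a_{j+n}b_j)\le C\sum_{n\ge3}2^{(|\sigma|-\eta)n}(n|\D|)^\eta\,\|a\|_{\ell^p}\|b\|_{\ell^p}.
\]
The series converges, which proves \eqref{eq:green}.

\subsection{The three obstructions}\label{sec:necessity}
Suppose that $J_f(\Om+se)-J_f(\Om)=O(s)$ for all $f\in H^{\sigma,p}$, all $\Om\in\PD$ and all unit vectors $e$. This is a consequence of (i). We show that it implies (iii), which will complete the proof of Theorem \ref{thm1}. Polarization and two applications of the Banach--Steinhaus theorem give, for each $\Om$ and $e$, a constant $C$ such that for small $s>0$
\begin{equation}\label{eq:BS}
|\langle g,(G_{\Om+se}-G_\Om)f\rangle|\le Cs\|f\|_{H^{\sigma,p}}\|g\|_{H^{\sigma,p}}\quad\text{ for all }f,g\in H^{\sigma,p}.
\end{equation}

\subsubsection{Small components}
Choose $n_0$ large and disjoint cubes of side $n^{-2}$, $n\ge n_0$, inside one ball of $\PD$. Let $s_n=2^{-n}$. The $n$-th cube contains $N_n\ge cn^{-2d}s_n^{-d}$ disjoint balls $B(x_{n,i},2s_n)$. Define
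\[
\Om=\bigcup_{n,i}B(x_{n,i},s_n/2).
\]
The balls $B(x_{n,i}+s_ne,s_n/2)$ lie in $\Om+s_ne$ and do not meet $\Om$. Fix $0\ne\chi\in\C_c^\infty(B(0,1/2))$, and for $1\le N\le N_n$ set
\[
F(x)=\sum_{i=1}^N\chi\Big(\frac{x-x_{n,i}}{s_n}-e\Big),\qquad f=g=-\Delta F.
\]
Then $G_\Om f=0$ and $G_{\Om+s_ne}f=F$. For $s=s_n$ the left-hand side of \eqref{eq:BS} is therefore $\int|\nabla F|^2=cNs_n^{d-2}$. Interpolation between integer orders gives $\|f\|_{H^{\sigma,p}}\le C\|F\|_{H^{\sigma+2,p}}\le C(Ns_n^d)^{1/p}s_n^{-\sigma-2}$. Hence
\[
(Ns_n^d)^{1-2/p}\,s_n^{1+2\sigma}\le C.
\]
Let $n\to\infty$. The choice $N=1$ gives $\sigma\ge d/p-(d+1)/2$, and the choice $N=N_n$ gives $\sigma\ge-1/2$.

\subsubsection{Thin boundaries}
Let $\alpha=1+\sigma\ge1/2$. It remains to exclude the case $\alpha p<2$, and the case $\alpha p=2$ with $p>2$. In both cases there is a compact set $K$ whose Bessel capacities satisfy
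\[
C_{\alpha,p}(K)=0<C_{1,2}(K).
\]
This is the comparison theorem of Adams and Meyers \cite{AM}; see \cite[Theorem 5.5.1]{AH}, or \cite[Corollary 2.15]{HM} for examples which are Cantor sets. The first relation means that $K$ carries no nonzero nonnegative measure in $H^{-\alpha,p'}$. After a similarity, $K$ lies in a ball $B\in\PD$.

Let $\Om=B\setminus K$ and $w=G_\Om1$. Take $f,g\in\C_c^\infty(\R^d)$ with $g=1$ on $\D$. For small $s$ we have $\langle g,G_{\Om+se}f\rangle=\int w\,f(\cdot+se)$, so \eqref{eq:BS} gives $|\int w\,\partial_ef|\le C\|f\|_{H^{\sigma,p}}$. Thus $\nabla w\in H^{-\sigma,p'}$ and $\Delta w\in H^{-\alpha,p'}$. By Lemma \ref{lem:balayage}, the restriction of $1+\Delta w$ to $B$ is a nonnegative measure supported in $K$. It is the product of $1+\Delta w$ with a cutoff function, so it belongs to $H^{-\alpha,p'}$ and must vanish. Hence $w=G_B1$, which is continuous and positive on $K$. But $w\in H^1_0(B\setminus K)$ vanishes quasi-everywhere on $K$. This contradicts $C_{1,2}(K)>0$, and Theorem \ref{thm1} is proved.\qed

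\section{Nonnegative sources}\label{sec:positive}
In this section we prove Theorem \ref{thm2} and give two examples. We write $J=J_f$. Clearly (b) implies (a).

\subsection{From majorants to a uniform bound}
Assume (c). Let $B$ and $R$ be as in \eqref{eq:majorant}, and let $r_B$ be the radius of $B$. We first show that
\begin{equation}\label{eq:onesided}
U(x)\le U(y)+C|x-y|R(x)\qquad\text{for }x\in\tfrac12B,\quad0<|x-y|\le r_B/8.
\end{equation}
Let $r=|x-y|$, and write $(v)_{x,t}$ for the mean of $v$ over $B(x,t)$. For $t\le2r$ we have $(|\nabla U|)_{x,t}\le(R)_{x,t}\le R(x)$. Since $U$ is superharmonic, $U(x)=\lim_{t\to0}(U)_{x,t}$ and $(U)_{y,r}\le U(y)$. Summing Poincar\'e's inequality over the balls $B(x,2^{1-i}r)$, $i\ge0$, gives $U(x)\le(U)_{x,2r}+CrR(x)$. One more application gives $(U)_{x,2r}\le(U)_{y,r}+CrR(x)$, and \eqref{eq:onesided} follows.

For $\Om\in\PD$ let $w=U-u$, and let $\nu=-\Delta w$ in $\D$. By Lemma \ref{lem:balayage}, $\nu\ge0$ and $G_\D\nu\le U$. We claim that
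\begin{equation}\label{eq:Rnu}
\int_{\frac12B}R\,d\nu\le C,\qquad\text{with $C$ independent of }\Om.
\end{equation}
Let $\rho$ be the restriction of the measure $-\Delta R$ to $\frac34B$. Then $R=G_\D\rho+v$ in $B$, where $v$ is superharmonic in $B$ and harmonic in $\frac34B$. Hence $R\le G_\D\rho+C$ on $\frac12B$, and $G_\D\rho\le R+C$ on $\frac78B$. Now
\[
\nu(\tfrac12B)\le C\|\nabla w\|_{L^2}\le C\|\nabla U\|_{L^2},\qquad\int G_\D\rho\,d\nu=\int G_\D\nu\,d\rho\le\int U\,d\rho.
\]
To see that the last integral is finite, let $f'$ be the restriction of $f$ to $\frac78B$. The function $U-G_\D f'$ is harmonic in $\frac78B$, hence bounded on $\frac34B$. Moreover $\int G_\D f'\,d\rho=\int_{\frac78B}G_\D\rho\,df<\infty$ by \eqref{eq:majorant}. This proves \eqref{eq:Rnu}.

The function $w$ is orthogonal to $H^1_0(\Om)$ for the Dirichlet inner product, so $J(\Om)=J(\D)-\int|\nabla w|^2$. Likewise $J(\Om_s)=J(\D)-\int\M(s)\nabla w^s\cdot\nabla w^s$, where $w^s=U\circ T_s-u^s$ satisfies $\|\nabla w^s\|_{L^2}\le C\|\nabla U\|_{L^2}$ for $s\le1$. By convexity and orthogonality,
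\[
J(\Om_s)-J(\Om)\le\int\big(|\nabla w|^2-|\nabla w^s|^2\big)+Cs\le2\int\nabla w\cdot\nabla(w-w^s)+Cs=2\int(U-U\circ T_s)\,d\nu+Cs.
\]
Cover $\supp\ta$ by finitely many balls $\frac12B$. Then \eqref{eq:onesided} and \eqref{eq:Rnu} give $J(\Om_s)-J(\Om)\le Cs$ for small $s$, uniformly in $\Om$. Replacing $(\Om,\ta)$ by $(\Om_s,-\ta)$ gives the opposite inequality. For the remaining values of $s$ we use $0\le J\le J(\D)$. This proves (b).

\subsection{Coincidence sets as test shapes}
The next lemma is a variant of the classical duality between balayage and least superharmonic majorants. We need the sets $K$ to be compact and to avoid a given point.

\begin{lemma}\label{lem:obstacle}
Let $\om$ be a bounded open set, let $B$ be a ball with center $x_0$ and $\overline B\subset\om$, and let $g\in H^{-1}$ be nonnegative. For compact $K\subset B$ set $w_K=G_\om g-G_{\om\setminus K}g$. Suppose that $\psi\in H^1_0(\om)$ satisfies
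\[
\int\nabla\psi\cdot\nabla w_K\le\Lambda\quad\text{ for all compact }K\subset B\setminus\{x_0\}.
\]
Then there is a nonnegative superharmonic $R\in H^1_0(\om)$ with $R\ge\psi$ a.e.\ in $\frac12B$ and $\langle g,R\rangle\le\Lambda$.
\end{lemma}
\begin{proof}
Take $\vp_n\in\C_c^\infty(\om\setminus\{x_0\})$ with $\vp_n\to\psi$ in $H^1_0(\om)$. Take $\chi\in\C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ on $\frac12B$. Let $R_n$ minimize the Dirichlet integral over $\{v\in H^1_0(\om):v\ge\chi\vp_n\}$. By \cite[Chapters II and IV]{KS}, $R_n$ is nonnegative, superharmonic and continuous in $\om$, and $R_n=\chi\vp_n$ on the support $K$ of $\Delta R_n$ in $\om$.

If $R_n$ vanishes at a point of $\om$, it vanishes on the whole component of that point. Hence $\chi\vp_n=R_n>0$ on $K$. It follows that $K$ is a compact subset of $B\setminus\{x_0\}$, possibly empty, and that $R_n\le\vp_n$ on $K$.

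By Lemma \ref{lem:balayage}, $\nu_K=-\Delta w_K$ is a nonnegative measure in $\om$ supported in $K$. Since $R_n$ is harmonic in $\om\setminus K$, it is orthogonal to $G_{\om\setminus K}g$. Therefore
\[
\langle g,R_n\rangle=\int\nabla w_K\cdot\nabla R_n=\int R_n\,d\nu_K\le\int\vp_n\,d\nu_K\le\Lambda+\|\nabla(\vp_n-\psi)\|_{L^2}\|\nabla G_\om g\|_{L^2}.
\]
The sequence $R_n$ is bounded in $H^1_0(\om)$ because $\chi\vp_n$ is. Any weak limit point has the required properties.
\end{proof}

\subsection{Construction of a bad open set}
Suppose that (c) fails at $x_0$. We construct a set for which (a) fails. Note that $x_0\in\supp f$, since otherwise $U$ is harmonic near $x_0$. Fix a ball $\om_0\in\PD$ centered at $x_0$, and $0<s_0<\operatorname{dist}(\om_0,\partial\D)$. For open $\om\subset\om_0$ and $0<s<s_0$ put
\[
\delta_s^i(\om)=J(\om+se_i)-J(\om),\qquad i=1,\dots,d,
\]
where $e_1,\dots,e_d$ is the canonical basis.

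\begin{lemma}\label{lem:hump}
Let $\om\subset\om_0$ be open with $x_0\in\om$, and let $r,L>0$. There are a compact set $K\subset(\om\cap B(x_0,r))\setminus\{x_0\}$, an index $i$ and $0<s<\min\{s_0,1/L\}$ such that $|\delta_s^i(\om\setminus K)|>Ls$.
\end{lemma}
\begin{proof}
We may assume that $B=B(x_0,r)$ has its closure in $\om$. Suppose that $|\delta^i_s(\om\setminus K)|\le Ls$ for all admissible $K$, $i$ and $s$, including $K=\emptyset$. Fix $i$ and write $f_s=f(\cdot+se_i)$. For translations, \eqref{eq:identity} reads
\[
\delta_s^i(\om\setminus K)=\langle f_s-f,G_{\om\setminus K}(f_s+f)\rangle.
\]
Put $g=f_s+f\ge0$ and $\psi_s=G_\om(f_s-f)/s$. In the notation of Lemma \ref{lem:obstacle},
\[
\Big|\int\nabla\psi_s\cdot\nabla w_K\Big|=\frac{|\delta_s^i(\om)-\delta_s^i(\om\setminus K)|}s\le2L.
\]
We apply that lemma to $\psi_s$ and to $-\psi_s$ and add the results. This gives a nonnegative superharmonic function $R_s$ with
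\[
|\psi_s|\le R_s\ \text{ a.e.\ in }\tfrac12B,\qquad\int_BR_s\,df\le4L.
\]
Since $f(\frac12B)>0$, the infima of the $R_s$ over $\frac12B$ are bounded. By the compactness theorem for superharmonic functions \cite[Theorem 4.1.9]{Ho}, there is a sequence $s\to0$ along which $R_s$ converges in $L^1_\loc(B)$ to a superharmonic function $R^i$, with $R^i\le\liminf R_s$ everywhere. Fatou's lemma gives $\int_BR^i\,df\le4L$.

The quotients $(U(\cdot+se_i)-U)/s$ converge to $\partial_iU$ in $L^2$. The functions $\psi_s-(U(\cdot+se_i)-U)/s$ are harmonic in $B$ and, along our sequence, bounded in $L^1(\frac12B)$. They are therefore uniformly bounded in $\frac14B$. In the limit, $|\partial_iU|\le R^i+C$ a.e.\ in $\frac14B$. Summing over $i$, we obtain \eqref{eq:majorant} on $\frac14B$, contrary to the choice of $x_0$.
\end{proof}

We now define open sets $\om_n\ni x_0$ by induction, starting from $\om_0$ and $r_1=1$. Given $\om_{n-1}$ and $r_n$, Lemma \ref{lem:hump} with $L=n$ provides a compact set $K_n\subset B(x_0,r_n)\setminus\{x_0\}$, an index $i_n$ and $s_n<1/n$ such that
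\[
|\delta^{i_n}_{s_n}(\om_n)|>ns_n,\qquad\text{where }\om_n=\om_{n-1}\setminus K_n.
\]
By \eqref{eq:var} and the density of $\C_c^\infty(\om_n\setminus\{x_0\})$ in $H^1_0(\om_n)$, we can choose $0<r_{n+1}<r_n/2$ so that $\om_n'=\om_n\setminus\overline B(x_0,r_{n+1})$ satisfies
\[
J(\om_n'+y)\ge J(\om_n+y)-s_n\qquad\text{for }y=0\text{ and }y=s_ne_{i_n}.
\]
The set $\{x_0\}\cup\bigcup_nK_n$ is compact, so its complement $\Om$ in $\om_0$ belongs to $\PD$. We have $\om_n'\subset\Om\subset\om_n$ for every $n$. The monotonicity of $J$ then gives $|\delta^{i_n}_{s_n}(\Om)|>(n-1)s_n$. Some index occurs infinitely often among the $i_n$, so (a) fails for $\Om$ and a translation. Theorem \ref{thm2} is proved.\qed

\subsection{Examples}
\begin{example}
Let $0\in\D$ and $f=|x|^{-a}$ with $0<a<(d+2)/2$, so that $f\in H^{-1}_\loc$. Near the origin, $|\nabla U|=|x|^{1-a}/(d-a)+O(1)$. For $a\le1$, a constant $R$ satisfies \eqref{eq:majorant}. If $d\ge3$, the function $|x|^{1-a}$ is superharmonic for $1\le a\le d-1$, and it is locally $f$-integrable exactly when $a<(d+1)/2$. If $d=2$, the circular means of a superharmonic function grow at most logarithmically as the radius tends to zero, so there is no majorant for $a>1$. The conditions of Theorem \ref{thm2} thus hold if and only if
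\[
a<\frac{d+1}2\quad\text{for }d\ge3,\qquad\qquad a\le1\quad\text{for }d=2.
\]
For comparison, $f\in L^2_\loc$ if and only if $a<d/2$.
\end{example}

\begin{example}\label{ex:sphere}
Let $B(0,1)\in\PD$ and let $f$ be the surface measure of the unit sphere. Then $U$ is locally Lipschitz in $\D$, so (c) holds. On the other hand, $J_f(B(0,t))$ vanishes for $t\le1$ and equals $|\partial B(0,1)|\int_1^tr^{1-d}dr$ for $t>1$. Hence $J_f$ is not shape differentiable at the unit ball.
\end{example}

\section{Comparison with other methods}\label{sec:comparison}
\subsection{The implicit function theorem and weak material derivatives}
To apply \cite[Theorem 1]{LLN} in the energy space, one needs the map $\A$ of \eqref{eq:A} to be of class $\C^1$. The next observation shows that, when all open sets and all fields are considered, weak material derivatives in that space cover no additional sources.

\begin{proposition}\label{prop:material}
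For $f\in H^{-1}$ the following are equivalent, where {\rm(2)--(4)} are required for all $\Om\in\PD$ and $\ta\in\C_c^\infty(\D,\R^d)$:
\begin{enumerate}
\item $f\in L^2_\loc(\D)$;
\item $\A\in\C^1([0,1]\times H^1_0(\Om),H^{-1}(\Om))$;
\item $(u^s-u)/s$ converges strongly in $H^1_0(\Om)$;
\item $(u^s-u)/s$ converges weakly in $H^1_0(\Om)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Under (1) we may cut $f$ off outside a neighborhood of $\overline\Om\cup\supp\ta$, and Lemma \ref{lem:transport} with $(\sigma,p)=(0,2)$ gives (2). By \eqref{eq:state}, (2) implies (3), which implies (4). Under (4), equation \eqref{eq:state} shows that $(f_s-f)/s$ is bounded in $H^{-1}(\Om)$ as $s\searrow0$. Using translations we get $\nabla f\in H^{-1}(\Om)^d$ for every $\Om\in\PD$. Hence $\chi f$ and $\nabla(\chi f)$ belong to $H^{-1}$ for every $\chi\in\C_c^\infty(\D)$, which means that $\chi f\in L^2$.
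\end{proof}

Thus the sources of Theorem \ref{thm1} which are not in $L^2_\loc(\D)$ cannot all be treated by material derivatives in $H^1_0$, weak or strong. On the other hand, a strong material derivative exists in $H^1+H^{-\sigma,p'}$ throughout the range (iii). For problem \eqref{eq:model} this supports the view of \cite{LLN} that the hypotheses which give the shape derivative also give a material derivative, provided the state space is large enough.

\subsection{The example of Ito, Kunisch and Peichl}
Our results modify two points of \cite[Section 5.2]{LLN}. First, it is stated there, with reference to \cite{SZ}, that $s\mapsto f\circ T_s$ may fail to be strongly differentiable in $H^{-1}$ for $f\in L^2$. For smooth flows, Lemma \ref{lem:transport} and the relation $f\circ T_s=\xi(s)^{-1}f_s$ show that this does not happen. Hence \cite[Theorem 1]{LLN} does apply to $f\in L^2$.

Second, the averaged adjoint argument given there for $d=3$ and $f\in W^{1,q}$, $1<q<6/5$, uses the $L^2$ norm of $f_s-f$ and the weak differentiability of the transported source in $H^{-1}$. These are not available in general, because $W^{1,q}\not\subset L^2_\loc$ for such $q$. The conclusion is nevertheless true on every open set, by Corollary \ref{cor}. Indeed \eqref{eq:green} gives $u\in L^{q'}$, and \eqref{eq:dJ} becomes
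\[
dJ_f(\Om)(\ta)=\int_\Om S_0\cdot\ta+S_1:D\ta,\qquad S_0=2u\nabla f,\quad S_1=2\nabla u\otimes\nabla u+(2fu-|\nabla u|^2)I_d,
\]
with $S_0$ and $S_1$ integrable. This is the tensor representation obtained in \cite{LLN} for $q\ge6/5$. It holds for every $q>1$ when $d\le3$. When $d\ge4$ it holds for $q\ge2d/(d+3)$, and this exponent is optimal.

\section{Appendix}
\subsection{Two heat content inequalities}
Let $\Om$ be a bounded open set. Let $E_t=e^{t\Delta}$ be the heat semigroup of $\R^d$. Let $P_t$ be the Dirichlet heat semigroup of $\Om$, acting on functions on $\R^d$ by restriction and extension by zero. Both are symmetric, and $P_t$ and $E_t-P_t$ preserve positivity. Put
\[
q_t=P_t1,\qquad Q(t)=\int q_t.
\]
The function $q_t$ is nonincreasing in $t$, the heat content $Q$ takes values in $[0,|\Om|]$, and $\int q_t^2=Q(2t)$.

\begin{lemma}\label{lem:heat}
Let $|g|\le1$ on $\R^d$, let $h$ be harmonic in $\Om$ with $|h|\le1$, and let $0<t<t'$. Then
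\begin{align}
\|P_tg-q_tE_tg\|_{L^1}&\le2(Q(t)-Q(2t)),\label{eq:h1}\\
\|P_th-P_{t'}h\|_{L^1}&\le Q(t)-Q(t'),\label{eq:h2}\\
\|(I-E_t)P_th\|_{L^1}&\le2(Q(t)-Q(2t)).\label{eq:h3}
\end{align}
\end{lemma}
\begin{proof}
We have $P_tg-q_tE_tg=(1-q_t)P_tg-q_t(E_t-P_t)g$. Each of the two terms is bounded in absolute value by $q_t(1-q_t)$, whose integral is $Q(t)-Q(2t)$. This gives \eqref{eq:h1}.

The functions $1\pm h$ are nonnegative and harmonic in $\Om$. By the parabolic maximum principle, $P_t(1\pm h)\le1\pm h$, so $P_t(1\pm h)$ is nonincreasing in $t$. Hence $|P_th-P_{t'}h|\le q_t-q_{t'}$, which gives \eqref{eq:h2}.

Finally, $(I-E_t)P_th=(P_th-P_{2t}h)-(E_t-P_t)P_th$. The last term is bounded in absolute value by $(E_t-P_t)q_t$, whose integral is $Q(t)-Q(2t)$. Together with \eqref{eq:h2} this gives \eqref{eq:h3}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:heat}}
Let $t_j=4^{-j}$. Define $\gamma_{0,k}=|\Om|$ and
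\[
\gamma_{j,k}=\int_0^1\big(Q(\lambda t_k)-Q(2t_j)\big)\,d\lambda\qquad\text{for }j\ge1.
\]
For fixed $\lambda$ and $n$, each point lies in at most $n+2+\log_4(1/\lambda)$ of the intervals $[\lambda t_{j+n},2t_j]$. Since $Q$ is monotone with values in $[0,|\Om|]$, we get $\sum_j\gamma_{j,j+n}\le Cn|\Om|$.

Let $k\ge j+3$, and let $a,b$ be compactly supported functions with $|a|,|b|\le1$. Set
\[
\vp=\Pi_ja,\qquad\psi=4^k(-\Delta)^{-1}\Pi_kb,\qquad w=G_\Om(-\Delta\psi).
\]
Then $\vp$ and $\psi$ are Schwartz functions with $|\vp|+|\psi|+t_k|\Delta\psi|\le C$. We must show that $|\int\vp w|\le C\gamma_{j,k}$. The function $h=\psi-w$ is harmonic in $\Om$, and $|h|\le C$ by the maximum principle. Thus $|w|\le C$, which settles the case $j=0$.

Let $j\ge1$. We compare the two identities
\begin{align*}
w&=\int_0^{t_k}P_t(-\Delta\psi)\,dt+P_{t_k}\psi-P_{t_k}h,\\
q_{t_k}\psi&=\int_0^{t_k}q_{t_k}E_t(-\Delta\psi)\,dt+q_{t_k}E_{t_k}\psi.
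\end{align*}
For $t\le t_k$ and bounded $g$, inequality \eqref{eq:h1} and $\|q_t-q_{t_k}\|_{L^1}=Q(t)-Q(t_k)$ give
\[
\|P_tg-q_{t_k}E_tg\|_{L^1}\le3\big(Q(t)-Q(2t_j)\big)\|g\|_{L^\infty}.
\]
We apply this to $g=\Delta\psi$ and to $g=\psi$, and we use \eqref{eq:h2} to replace $P_{t_k}h$ by $P_{t_j}h$. Since $Q(t_k)-Q(2t_j)\le\gamma_{j,k}$, we obtain
\begin{equation}\label{eq:approx}
\|w-q_{t_k}\psi+P_{t_j}h\|_{L^1}\le C\gamma_{j,k}.
\end{equation}

As $k\ge j+3$, the Fourier transform of $\vp\psi$ is supported in $\{2^{k-2}\le|\zeta|\le2^{k+2}\}$. On this annulus, $(1-e^{-t_k|\zeta|^2})^{-1}$ agrees with a dilate of a fixed function in $\C_c^\infty(\R^d)$. Hence $\vp\psi=(I-E_{t_k})z_1$ with $|z_1|\le C$. In the same way, $\vp=(I-E_{t_j})z_2$ with $|z_2|\le C$. Applying \eqref{eq:h3} to the harmonic functions $1$ and $h$, we find
\[
\Big|\int\vp\psi\,q_{t_k}\Big|+\Big|\int\vp\,P_{t_j}h\Big|\le C\|(I-E_{t_k})P_{t_k}1\|_{L^1}+C\|(I-E_{t_j})P_{t_j}h\|_{L^1}\le C\gamma_{j,k}.
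\]
Together with \eqref{eq:approx}, this gives $|\int\vp w|\le C\gamma_{j,k}$.\qed

\end{document}
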